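# A SPECTRAL PROOF OF THE LINEAR CONVERGENCE OF THE ADMM IN DECENTRALIZED CONSENSUS OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Ling, Yuan, Wu, and Yin proved that the alternating direction method of multipliers (ADMM) solves decentralized consensus problems at an explicit linear rate. They assume a connected network, strongly convex local objective functions with Lipschitz continuous gradients, and a suitable initial multiplier, such as zero. This paper gives a simpler proof under the same assumptions. After a change of sign in the multiplier, each iteration acts on the error as a self-adjoint linear map, and one eigenvalue calculation gives the rate. The resulting bound has no auxiliary parameter and is at least as strong as the original for every penalty factor.

*Index Terms*— Consensus optimization, alternating direction method of multipliers, linear convergence, saddle-point matrices

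## 1. INTRODUCTION

In *decentralized consensus optimization*, $L$ agents that communicate only along the edges of a graph seek a solution of

$$\min_{\tilde x\in\mathcal R^N}\ \sum_{i=1}^L f_i(\tilde x), \tag{1}$$

where $f_i$ is private to agent $i$. The ADMM is a standard method for this task. Its basic guarantee is Theorem 1 of Shi, Ling, Yuan, Wu, and Yin [1] (see also [2]). On a connected graph, with smooth strongly convex $f_i$ and a suitable initial multiplier, a weighted primal-dual error shrinks by an explicit factor at every iteration.

The proof in [1] has three stages. An energy identity first bounds the decrease of the error from below. The primal and dual errors are then bounded separately by parts of that decrease, using Young's inequality with a free weight $\mu>1$. Finally, the coefficients in these bounds are matched. The weight survives in the theorem and has to be optimized afterwards.

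### 1.1. Our Contributions

First, we replace these three stages by one observation. The mean value theorem makes an ADMM step linear in the error, and negating the new multiplier error, which changes no norm, makes the step self-adjoint. It then suffices to look at an eigenvector, for which the old and new errors are proportional block by block. No energy identity, error bound, or free weight is needed. The proof recovers both conclusions of [1, Theorem 1], with its constants and under its assumptions.

Second, the calculation produces a simpler and sharper constant. We tune it in closed form. On regular graphs, we show that it is the best one-step constant to first order when it is small.

### 1.2. Related Work

The energy argument of [1, 2] adapts the centralized analysis of Deng and Yin [3] and is presented again in [4]. It is the simplest earlier proof of the theorem known to us. Related estimates are proved for a node-based ADMM in [5] and for a hybrid ADMM in [6]. Both keep a free weight, and both already achieve a square-root dependence on the condition number of the objective.

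Eigenvalue methods have been applied to the decentralized ADMM for average consensus [7], and to its asymptotic rate when the objectives are twice differentiable at the solution [8]. Singular values of an iteration matrix are used in [9] to bound contraction parameters of the ADMM.

The ingredients of our proof are known. Lemma 1 is a form of the mean value theorem; it appears as the "mean Hessian theorem" in an analysis of decentralized gradient descent [10]. Negating a block row to pass between symmetric and nonsymmetric forms is a classical device for saddle-point matrices [11], and Zhang and White [12] use such a signed symmetry for the ADMM on quadratic problems. Our eigenvalue calculation follows the block elimination of Rusten and Winther [13]. What we add is their combination into a proof of the global, every-iteration estimate of [1].

## 2. DECENTRALIZED CONSENSUS OPTIMIZATION

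We keep the assumptions and notation of [1].

**Assumption 1.** The $L\ge2$ agents form a connected undirected graph with $E$ edges. The set $\mathcal A$ consists of the $2E$ arcs obtained by orienting each edge both ways.

**Assumption 2.** Each $f_i$ is differentiable, and there is $m_{f_i}>0$ such that $\langle\nabla f_i(a)-\nabla f_i(b),a-b\rangle\ge m_{f_i}\|a-b\|_2^2$ for all $a,b$.

**Assumption 3.** For each $i$ there is $M_{f_i}>0$ such that $\|\nabla f_i(a)-\nabla f_i(b)\|_2\le M_{f_i}\|a-b\|_2$ for all $a,b$.

Give agent $i$ a copy $x_i$ of $\tilde x$, stack the copies into $x\in\mathcal R^{LN}$, and put $f(x)=\sum_i f_i(x_i)$. Summing over the agents shows that $f$ satisfies both inequalities above, with $m_f=\min_i m_{f_i}$ and $M_f=\max_i M_{f_i}$. In particular, $m_f\le M_f$.

**Lemma 1.** *Under Assumptions 2 and 3, for any $a,b\in\mathcal R^{LN}$ there is a symmetric matrix $H$ with $m_fI\preceq H\preceq M_fI$ and $\nabla f(a)-\nabla f(b)=H(a-b)$.*

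**Proof.** If $f$ is $C^2$, take $H=\int_0^1\nabla^2f(b+t(a-b))\,dt$. Otherwise, convolve $f$ with smooth probability densities whose supports shrink to $0$. The smoothed functions satisfy the same two inequalities, and their gradients converge pointwise to $\nabla f$. Their matrices $H$ lie in a compact set, and any limit point has the required properties. $\square$

Consensus is imposed by the constraints $x_i=z_{ij}$ and $x_j=z_{ij}$ for $(i,j)\in\mathcal A$. Define $M_+,M_-\in\mathcal R^{LN\times2EN}$ by

$$(M_\pm^Tx)_{ij}=x_i\pm x_j,\qquad (i,j)\in\mathcal A.$$

Let $L_\pm=\frac12M_\pm M_\pm^T$, so that $L_-$ is the extended Laplacian of the graph and $L_+$ is its signless counterpart. Write $\sigma_+$ for the largest singular value of $M_+$, and $\sigma_-$ for the smallest nonzero singular value of $M_-$. These are $\sigma_{\max}(M_+)$ and $\tilde\sigma_{\min}(M_-)$ in [1]. Let $\mathcal C$ be the column space of $M_-^T$. Then

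$$0\preceq L_+\preceq\tfrac12\sigma_+^2I,\qquad \|M_-\beta\|_2\ge\sigma_-\|\beta\|_2\quad\text{for }\beta\in\mathcal C.$$

Take a penalty factor $c>0$ and opposite initial multipliers $\beta^0$ and $-\beta^0$ for the two families of constraints. The ADMM, in the form analyzed in [1, eq. (6)], is

$$\begin{aligned}
\nabla f(x^{k+1})+M_-\beta^{k+1}&=cM_+(z^k-z^{k+1}),\\
\beta^{k+1}&=\beta^k+\tfrac c2M_-^Tx^{k+1},\\
z^{k+1}&=\tfrac12M_+^Tx^{k+1}.
\end{aligned}\tag{2}$$

As in [1], we start from $z^0=\frac12M_+^Tx^0$ and $\beta^0\in\mathcal C$. Every $\beta^k$ then lies in $\mathcal C$.

## 3. CONVERGENCE RATE ANALYSIS

Let $x^*$ consist of $L$ copies of the minimizer of (1). By connectivity, the null space of $M_-^T$ consists of the vectors with equal blocks. The blocks of $\nabla f(x^*)$ sum to zero, so this vector lies in the column space of $M_-$. Hence there are unique $\beta^*\in\mathcal C$ and $z^*$ with

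$$\nabla f(x^*)+M_-\beta^*=0,\qquad M_-^Tx^*=0,\qquad z^*=\tfrac12M_+^Tx^*. \tag{3}$$

Errors are measured in the norm $\|u\|_G^2=u^TGu$, where

$$u=\begin{pmatrix}z\\ \beta\end{pmatrix},\qquad G=\begin{pmatrix}cI&0\\0&\frac1cI\end{pmatrix}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $c>0$ and $\beta^0\in\mathcal C$, and put*

$$\delta=\min\left\{\frac{4m_f}{c\sigma_+^2},\ \frac{c\sigma_-^2}{M_f+c\sigma_+^2}\right\}. \tag{4}$$

*Then the iterates of (2) satisfy, for every $k\ge0$,*

$$(1+\delta)\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2, \tag{5}$$

$$2m_f\|x^{k+1}-x^*\|_2^2\le\|u^k-u^*\|_G^2. \tag{6}$$

*Thus $u^k\to u^*$ Q-linearly and $x^k\to x^*$ R-linearly. Moreover, for every $\mu>1$,*

$$\delta\ \ge\ \delta_\mu:=\min\left\{\frac{(\mu-1)\sigma_-^2}{\mu\sigma_+^2},\ \frac{m_f}{\frac c4\sigma_+^2+\frac\mu cM_f^2\sigma_-^{-2}}\right\}. \tag{7}$$

Theorem 1 of [1] is (5) with $\delta_\mu$ in place of $\delta$, together with (6) without the factor $2$.

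**Proof.** *A step is self-adjoint up to a sign.* Fix $k$, and take $H$ from Lemma 1 for the points $x^{k+1}$ and $x^*$. By (2) and (3), the old error $v=(z',\beta')=u^k-u^*$ and the new error $(x,z,\beta)=(x^{k+1}-x^*,\,z^{k+1}-z^*,\,\beta^{k+1}-\beta^*)$ satisfy

$$Hx+M_-\beta=cM_+(z'-z),\qquad \beta=\beta'+\tfrac c2M_-^Tx,\qquad z=\tfrac12M_+^Tx. \tag{8}$$

Keep $H$ fixed and regard (8) as a linear system with arbitrary input $v\in\mathcal U=\mathcal R^{2EN}\times\mathcal C$. Its unique solution is determined by

$$(H+cL_++cL_-)\,x=Cv,\qquad C=[\,cM_+,\ -M_-\,]. \tag{9}$$

Define $T:\mathcal U\to\mathcal U$ by $Tv=(z,-\beta)$. Then

$$GTv=\tfrac12C^Tx-\begin{pmatrix}0\\ \frac1c\beta'\end{pmatrix}
=\left[\tfrac12C^T(H+cL_++cL_-)^{-1}C-\begin{pmatrix}0&0\\0&\frac1cI\end{pmatrix}\right]v.$$

The bracketed matrix is symmetric, so $T$ is self-adjoint in the $G$-inner product. Its norm is therefore the largest modulus of its eigenvalues, which are real. Since $\|u^{k+1}-u^*\|_G=\|T(u^k-u^*)\|_G$, inequality (5) follows if every nonzero eigenvalue $1/\theta$ of $T$ has $\theta^2\ge1+\delta$.

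*The eigenvalues.* Suppose instead that $v=\theta Tv$ with $0\ne v\in\mathcal U$ and $\theta^2<1+\delta$. In particular, $|\theta|-1<\delta/2$. Substituting $z'=\theta z$ and $\beta'=-\theta\beta$ into (8) gives

$$Sx=-M_-\beta,\qquad(1+\theta)\beta=\tfrac c2M_-^Tx,\qquad\text{where } S=H-(\theta-1)cL_+. \tag{10}$$

The matrix $S$ is positive definite, because $(\theta-1)cL_+\prec\frac14\delta c\sigma_+^2I\preceq m_fI$ by (4). Hence $\beta\neq0$, since otherwise $x$, $z$, and $v$ would vanish in turn. Eliminating $x$ from (10) and using $\beta\in\mathcal C$, we get

$$-(1+\theta)\|\beta\|_2^2=\tfrac c2(M_-\beta)^TS^{-1}(M_-\beta)\ \ge\ \frac{c\sigma_-^2}{2\|S\|_2}\|\beta\|_2^2 .$$

Thus $\theta<-1$. Since $\|S\|_2\le M_f+\frac12(|\theta|+1)c\sigma_+^2$, it follows that

$$c\sigma_-^2\ \le\ 2(|\theta|-1)\|S\|_2\ \le\ 2(|\theta|-1)M_f+(\theta^2-1)c\sigma_+^2\ <\ \delta\,(M_f+c\sigma_+^2).$$

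This contradicts (4), and (5) is proved.

*The remaining claims.* For (6), take $v=u^k-u^*$, multiply (9) by $2x^T$, and complete the squares:

$$2m_f\|x\|_2^2\le2x^THx=\|v\|_G^2-c\|z'-M_+^Tx\|_2^2-\tfrac1c\|\beta'+cM_-^Tx\|_2^2\le\|v\|_G^2 .$$

For (7), the second entry of $\delta_\mu$ gives $\delta_\mu\le4m_f/(c\sigma_+^2)$ and, as $m_f\le M_f$, also $\delta_\mu M_f\le\frac1\mu c\sigma_-^2$. The first entry gives $\delta_\mu c\sigma_+^2\le(1-\frac1\mu)c\sigma_-^2$. The last two inequalities add up to $\delta_\mu(M_f+c\sigma_+^2)\le c\sigma_-^2$. Hence $\delta_\mu\le\delta$. $\square$

**Remark 1.** For nonquadratic objectives, $H$ and $T$ change with $k$, and eigenvalue bounds do not in general control a product of different matrices. The change of sign removes this obstacle. Every $T$ is self-adjoint in the same inner product, so the eigenvalue bound is a norm bound and can be iterated.

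## 4. TUNING OF CONVERGENCE RATE

Only $c$ remains to be chosen in (4). Let $\kappa_f=M_f/m_f$ and $\kappa_G=\sigma_+/\sigma_-$. The first entry of (4) decreases with $c$ and the second increases, so $\delta$ is largest where they agree. With $s=c\sigma_+^2$, this condition reads $s^2=4m_f\kappa_G^2(M_f+s)$. Its positive root gives

$$c=\frac{2m_f\left(\kappa_G+\sqrt{\kappa_G^2+\kappa_f}\right)}{\sigma_+\sigma_-},\qquad
\delta=\frac{2}{\kappa_G\left(\kappa_G+\sqrt{\kappa_G^2+\kappa_f}\right)}. \tag{11}$$

For comparison, the maximum of $\delta_\mu$ over both $c$ and $\mu$, found in [1, eq. (22)], can be rewritten as

$$\frac{2}{\kappa_G\left(\kappa_G+\sqrt{\kappa_G^2+4\kappa_f^2}\right)}.$$

Thus (11) has the same form, with $\kappa_f$ in place of $4\kappa_f^2$. On a fixed graph, it gives the square-root dependence on $\kappa_f$ known from [5, 6].

## 5. WORST-CASE EXAMPLES

The eigenvector equations also show how much room is left in (4). Consider a connected $d$-regular graph, for which $L_+=2dI-L_-$ and $\sigma_-^2\le\sigma_+^2=4d$. Fix $c>0$ and $0<m_f\le M_f$, and denote the two entries of (4) by $\delta_1$ and $\delta_2$. Note that $\delta_2<1$. Let every $f_i(\tilde x)=\frac h2\|\tilde x\|_2^2$ with $h\in[m_f,M_f]$. Then Assumptions 2 and 3 hold with the constants $m_f$ and $M_f$, and we have $u^*=0$ and $H=hI$.

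Choose $x\ne0$ with $L_-x=\ell x$, and let $\theta$ with $|\theta|>1$ solve

$$c\ell=(\theta^2-1)\,c\,(2d-\ell)-(1+\theta)h. \tag{12}$$

Put $z=\frac12M_+^Tx$ and $\beta=\frac{c}{2(1+\theta)}M_-^Tx$. These vectors are not both zero, and (10) holds. The admissible start $x^0=\theta x$, $z^0=\theta z$, $\beta^0=-\theta\beta$ therefore gives $u^1=(z,\beta)$ and $\|u^0\|_G^2=\theta^2\|u^1\|_G^2$.

First, take $h=m_f$ and $\ell=0$. Then (12) has the root $\theta=1+\delta_1/2$.

Second, take $h=M_f$ and $\ell=\sigma_-^2/2$. The right side of (12) grows from $0$ to $\infty$ as $\theta$ decreases from $-1$, so there is a root $\theta<-1$. Using $\theta^2-1\ge2(|\theta|-1)$ in (12), we obtain

$$2(|\theta|-1)\le\frac{c\sigma_-^2}{M_f+c\sigma_+^2-c\sigma_-^2}=\frac{\delta_2}{1-\delta_2}.$$

Now suppose that (5) holds on this graph with $\delta'$ in place of $\delta$, for all admissible starts and all objectives satisfying Assumptions 2 and 3 with these constants. The two examples force

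$$\delta'\le\left(1+\frac{\delta}{2(1-\delta)}\right)^2-1=\delta+O(\delta^2)\qquad(\delta\to0).$$

So (4) is optimal to first order on regular graphs. This statement concerns a single step in the $G$-norm; the asymptotic rate of a given run may be faster.

## 6. REFERENCES

[1] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "Linearly convergent decentralized consensus optimization with the alternating direction method of multipliers," Proceedings of ICASSP, 2013

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," IEEE Transactions on Signal Processing, vol. 62, pp. 1750–1761, 2014

[3] W. Deng and W. Yin, "On the global and linear convergence of the generalized alternating direction method of multipliers," Journal of Scientific Computing, vol. 66, pp. 889–916, 2016

[4] G. Giannakis, Q. Ling, G. Mateos, I. Schizas, and H. Zhu, "Decentralized learning for wireless communications and networking," arXiv:1503.08855

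[5] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194

[6] M. Ma, A. Nikolakopoulos, and G. Giannakis, "Fast decentralized optimization over networks," arXiv:1804.02425

[7] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, "Fast consensus by the alternating direction multipliers method," IEEE Transactions on Signal Processing, vol. 59, pp. 5523–5537, 2011

[8] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085

[9] T. Erseghe, "New results on the local linear convergence of ADMM: a joint approach," arXiv:1907.03823

[10] E. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: a contraction mapping framework," arXiv:2503.14353

[11] M. Benzi, G. Golub, and J. Liesen, "Numerical solution of saddle point problems," Acta Numerica, vol. 14, pp. 1–137, 2005

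[12] R. Zhang and J. White, "Parameter insensitivity in ADMM-preconditioned solution of saddle-point problems," arXiv:1602.02135

[13] T. Rusten and R. Winther, "A preconditioned iterative method for saddlepoint problems," SIAM Journal on Matrix Analysis and Applications, vol. 13, pp. 887–904, 1992
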